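# A Telescoping Proof of Soundness for Almost-Linear Recurrence Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Fu and Murhekar gave a linear-time algorithm that certifies $\mathcal O(\log n)$, $\mathcal O(n)$ and $\mathcal O(n\log n)$ bounds for a class of recurrences arising from randomized algorithms. Its soundness proof rests on a chain of two-sided estimates obtained from integrals, Taylor remainders and the values of $\zeta(2)$ and $\zeta(3)$. We give a short, self-contained proof of the same theorem, for the same algorithm and the same class of recurrences. One classical inequality for $\ln(1+1/j)$ makes every sum telescope, and convexity removes the rounding in the summation limits. We also prove soundness of their algorithm for explicit constants, provided its threshold is sought among the integers $N\ge2$. An example shows that $N=1$ must be excluded.

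## 1 Introduction

*Expected-runtime bounds.* The expected cost of a recursive randomized algorithm, such as Quick-Sort or Quick-Select, often satisfies a recurrence that averages over many smaller inputs. Chatterjee, Fu and Murhekar [1] automated the analysis of a class of such recurrences, recalled in Section 2. Given $f\in\{\ln n,\ n,\ n\ln n\}$, their algorithm *UniDec* substitutes $d\cdot f+c$ into the recurrence, bounds each recursive term by an entry of a fixed table, and compares leading terms. A companion algorithm, *UniSynth*, computes a value for $d$.

*Analysis problem.* The main theorem of [1], its Theorem 2, says that *UniDec* runs in linear time and that a positive answer guarantees an inductive bound of the form $d\cdot f+c$. We seek a simple proof that leaves the algorithm and all its numerical constants unchanged.

*Challenges.* The difficulty is to prove that the table entries are upper bounds. Several entries are sharper than what a plain comparison of a sum with an integral gives. The proof in [1, Appendix C] estimates $\sum 1/j$, $\sum\ln j$ and $\sum j\ln j$ in turn, feeding each estimate into the next. It integrates Taylor remainders and controls the accumulated errors through $\zeta(2)$ and $\zeta(3)$. It needs both upper and lower bounds, because it treats a sum starting near $n/2$ as a difference of two sums starting at $1$. Further two-sided estimates then handle $\ln\lfloor n/2\rfloor$ and $\ln\lceil n/2\rceil$.

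*Our contributions.*

1. *The main theorem.* We verify all fifteen table entries for every $n\ge2$ and deduce the main theorem (Theorem 2). As in [1], arithmetic operations and comparisons have unit cost. The whole proof is Appendix A and Appendix B, and it assumes no result of [1].
2. *Explicit constants.* We prove soundness of *UniSynth* with thresholds $N\ge2$ (Theorem 3). This includes a boundary case that the original argument passes over. With $N=1$ allowed, the statement is false.

*Novelty and technical contribution.* We use a convex function $F$ with $f(j)\le F(j+1)-F(j)$. This one-step inequality can be summed over any range, so there are no lower bounds to prove and no errors to accumulate. Convexity replaces $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ together by $n/2$. The ingredients are classical (see Section 6); our contribution is to show that they replace all the estimates of [1].

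## 2 Recurrence Relations

We recall the recurrences of [1], with like terms collected. The set of positive integers is denoted by $\mathbb N$.

### 2.1 Univariate Randomized Recurrences

For $u:\mathbb N\to\mathbb R$ and $n\ge2$, put

$$E_1u(n)=u(n-1),\qquad E_2u(n)=u(\lfloor n/2\rfloor),\qquad E_3u(n)=u(\lceil n/2\rceil),$$

$$E_4u(n)=\frac1n\sum_{j=1}^{n-1}u(j),\qquad E_5u(n)=\frac1n\Bigg(\sum_{j=\lceil n/2\rceil}^{n-1}u(j)+\sum_{j=\lfloor n/2\rfloor}^{n-1}u(j)\Bigg).$$

Each $E_iu(n)$ combines $u(1),\dots,u(n-1)$ with non-negative weights of total at most $1$.

A *recurrence expression* is built from these five terms and from $1,\ 1/n,\ \ln n,\ n,\ n\ln n$, using addition and multiplication by constants in $[1,\infty)$. As in [1, Remark 1], it contains at least one term of each of the two kinds. A *univariate recurrence relation* $G$ therefore has the form

$$T(1)=c>0,\qquad T(n)=g(n)+\sum_{i=1}^5a_i\,E_iT(n)\quad(n\ge2).\tag{1}$$

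Here $g$ is a non-zero combination of $1,\ 1/n,\ \ln n,\ n,\ n\ln n$. Its coefficients and the $a_i$ lie in $\{0\}\cup[1,\infty)$, and $A:=\sum_ia_i\ge1$. We write $T$ for the unique solution.

### 2.2 Motivating Classical Examples

The following recurrences are taken from [1]. All have $c=1$.

*Example 1 (Randomized-Search).* $T(n)=6+E_5T(n)$.

*Example 2 (Quick-Sort).* $T(n)=2n+2E_4T(n)$.

*Example 3 (Quick-Select).* $T(n)=4+2n+E_5T(n)$.

### 2.3 Separable Bivariate Randomized Recurrences

Let $H$ be a non-negative combination of $1,\ \ln n,\ n,\ n\ln n$, and let $c,g,a_i$ be as above. A *separable bivariate recurrence relation* has the form

$$T(n,1)=cH(n),\qquad T(n,m)=H(n)g(m)+\sum_{i=1}^5a_i\,E_i[T(n,\cdot)](m)\quad(m\ge2).\tag{2}$$

## 3 Expected-Runtime Analysis

**Univariate case.** The input is a relation (1) and a function $f\in\{\ln n,\ n,\ n\ln n\}$. There are two tasks, and in each the algorithm may answer "fail".

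- *Decision problem:* certify that $T\in\mathcal O(f)$.
- *Quantitative problem:* find $d>0$ with $T(n)\le d\,f(n)+c$ for all $n\ge1$.

**Bivariate case.** The input relation has the form (2), and the bound sought is $T(n,m)\le H(n)\,(d\,f(m)+c)$.

## 4 The Synthesis Algorithm

*Main ideas.* An induction reduces both problems to upper bounds on $E_if$. For $i\le3$ these follow from $\ln(1+z)\le z$. For $i=4,5$ they follow by telescoping. We state the results here and prove them in the appendices.

**Guess-and-check functions.** The algorithms look for the following certificates.

**Definition 1 ([1]).** A function $h:\mathbb N\to\mathbb R$ is a *guess-and-check function* for (1) if, for some $M\in\mathbb N$, we have $T(n)\le h(n)$ for all $n\le M$ and

$$g(n)+\sum_ia_i\,E_ih(n)\le h(n)\tag{3}$$

for all $n>M$.

**Theorem 1 (Guess-and-Check).** *Every guess-and-check function $h$ satisfies $T\le h$ on $\mathbb N$.*

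**Over-approximations.** The algorithms replace $E_if$ by the function $U_i$ of Table 1. These are exactly the entries of [1, Table 1], with three of them written in factored form.

*Table 1. The functions $U_i$.*

| $i$ | $f=\ln n$ | $f=n$ | $f=n\ln n$ |
|---|---|---|---|
| 1 | $\ln n-\frac1n$ | $n-1$ | $(n-1)(\ln n-\frac1n)$ |
| 2 | $\ln n-\ln2$ | $\frac n2$ | $\frac n2(\ln n-\ln2)$ |
| 3 | $\ln n-\ln2+\frac1n$ | $\frac{n+1}2$ | $\frac{n+1}2(\ln n-\ln2+\frac1n)$ |
| 4 | $\ln n-1-\frac{\ln n}{2n}+\frac{13}{12n}$ | $\frac{n-1}2$ | $\frac{n\ln n}2-\frac n4-\frac{\ln n}2+\frac{\ln n}{12n}+\frac{0.5139}n$ |
| 5 | $\ln n-1+\ln2+\frac{\ln n}{2n}+\frac{0.6672}n+\frac1{2n^2}$ | $\frac{3n}4-\frac1{4n}$ | $\frac{3n\ln n}4-0.2017n-\frac{\ln n}2-0.2698+\frac{\ln n}{8n}+\frac{1.6369}n+\frac1{2n(n-1)}+\frac1{4n^2}$ |

The logarithmic sums are governed by one inequality, which appears in Robbins's proof of Stirling's formula [4].

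**Lemma 1.** *For every $j\in\mathbb N$,*

$$\ln\Big(1+\frac1j\Big)\ \ge\ \frac{j+\frac12}{j^2+j+\frac16}\ \ge\ \frac1{j+\frac12}.$$

With each $f$ we associate the function

$$F(x)=\begin{cases}(x-\frac12)\ln x-x&\text{if }f(x)=\ln x,\\[2pt] \frac12(x^2-x)&\text{if }f(x)=x,\\[2pt] \frac12(x^2-x+\frac16)\ln x-\frac14x^2&\text{if }f(x)=x\ln x.\end{cases}$$

**Lemma 2.** *The function $F$ is convex on $[1,\infty)$, and $f(j)\le F(j+1)-F(j)$ for every $j\in\mathbb N$.*

Summing this inequality justifies the last two rows of the table.

**Proposition 1.** *For each of the three functions $f$, each $i$ and every $n\ge2$, we have $E_if(n)\le U_i(n)$.*

### 4.1 Algorithm for Univariate Recurrence Relations

For $h=d\,f+c$ with $d>0$, the over-approximation used in [1] for the left side of (3) is

$$g+\sum_ia_i(d\,U_i+c)=h-(d\,P-Q),\tag{4}$$

where

$$P:=f-\sum_ia_iU_i,\qquad Q:=g+(A-1)c.$$

*Pseudo-polynomials.* Put $p=wP$ and $q=wQ$, where $w$ is a monic divisor of $n^2(n-1)$ that clears the denominators. Our proofs work for every such $w$. Then $p$ and $q$ are *pseudo-polynomials*: linear combinations of monomials $n^k$ and $n^k\ln n$ with integers $k\ge0$. These monomials are assigned degrees $k$ and $k+\frac12$, respectively, so that degree orders them by growth. We write $\bar p$ for the term of $p$ of highest degree and $C_p$ for its coefficient, with $C_p=0$ if $p=0$.

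**Algorithm *UniDec* ([1]).**

1. Compute $p$ and $q$ from $G$, $f$ and Table 1.
2. Answer "yes" if $C_p>0$ and $\deg p\ge\deg q$. Otherwise answer "fail".

**Theorem 2 (Soundness for *UniDec*).** *Let $G$ have the form (1) and let $f\in\{\ln n,\ n,\ n\ln n\}$. If UniDec answers "yes", then $d\,f+c$ is a guess-and-check function for $G$ for some $d>0$. With unit-cost arithmetic and comparisons, UniDec takes time linear in the size of $G$.*

*Example 4.* For Randomized-Search and $f=\ln n$ we have $Q=6$ and
$$P=1-\ln2-\frac{\ln n}{2n}-\frac{0.6672}n-\frac1{2n^2}.$$
With $w=n^2$, both degrees are $2$ and $C_p=1-\ln2>0$. Hence $T\in\mathcal O(\log n)$.

*Remark 1.* The authors of [1] suspected that *UniDec* is incomplete, and this is so. The relation $T(1)=1$, $T(n)=1+T(\lfloor n/2\rfloor)+T(\lceil n/2\rceil)$ has solution $2n-1$. For $f=n$, however, $P=-\frac12$ and the answer is "fail".

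**Quantitative bounds.** Suppose that *UniDec* answers "yes". Let $r=C_q/C_p$ if $\deg p=\deg q$, and $r=0$ otherwise. Since $Q(n)>0$ for $n\ge2$, we have $r\ge0$. Let $x(n)$ be the sum of the absolute values of the terms of $p-\bar p$ at $n$, divided by $\bar p(n)$. Define $y(n)$ in the same way from $q-r\bar p$. Both tend to $0$.

**Algorithm *UniSynth* ([1]).** The input also contains a number $\epsilon\in(0,1)$.

1. Run *UniDec*, and answer "fail" if it does.
2. Find the least integer $N\ge2$ with $x(N)<\epsilon$ and $y(N)<\epsilon$.
3. Output the least $d\ge\frac{r+\epsilon}{1-\epsilon}$ such that $T(n)\le d\,f(n)+c$ for $2\le n<N$.

**Theorem 3 (Soundness for *UniSynth*).** *If UniSynth, with its threshold sought among the integers $N\ge2$, outputs $d$, then $d\,f+c$ is a guess-and-check function for $G$.*

*Remark 2.* Definition 4 of [1] asks for the least natural number $N$. All thresholds reported there are at least $2$, so Step 2 appears to be the intended reading. The restriction is also necessary. Take
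$$T(1)=1,\qquad T(n)=n+10\ln n+T(\lfloor n/2\rfloor),$$
with $f=n$, $w=1$ and $\epsilon=\frac14$. Then $p=n/2$, $q=n+10\ln n$ and $x(1)=y(1)=0$. Allowing $N=1$ gives $d=3$, although $T(2)=3+10\ln2>7=2d+c$.

### 4.2 Algorithm for Bivariate Recurrence Relations

As in [1], the bivariate case reduces to the univariate one.

**Proposition 2.** *The solution of (2) is $H(n)\,T_0(m)$, where $T_0$ solves (1) with the same $c$, $g$ and $a_i$.*

Indeed, by linearity this product satisfies (2), and (2) determines its solution by recursion on $m$. Since $H\ge0$, each bound on $T_0$ obtained from Theorem 2 or 3 gives the corresponding bivariate bound.

## 5 Results on the Examples

The proof of Proposition 1 gives intermediate bounds $E_if\le V_i\le U_i$ for $i=4,5$, listed in Table 2 of Appendix A. With $V_i$ in place of $U_i$ in (4), the examples of Section 2.2 can be solved by hand.

| Relation | $f$ | $Q$ | Lower bound on $f-\sum a_iV_i$ for $n\ge2$ | $d$ | $d$ in [1], $\epsilon=0.01$ |
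|---|---|---|---|---|---|
| Randomized-Search | $\ln n$ | $6$ | $1-\ln2$ | $\frac6{1-\ln2}<19.554$ | $19.762$ |
| Quick-Sort | $n\ln n$ | $2n+1$ | $\frac n2+\frac14$ | $4$ | $4.051$ |
| Quick-Select | $n$ | $2n+4$ | $\frac n4+\frac12$ | $8$ | $8.091$ |

The second row uses $(1-\frac1{6n})\ln n-\frac1{2n}\ge\frac{11}{12}\ln2-\frac14>\frac14$. In every row, $d$ times the lower bound equals $Q$. Hence (3) holds for all $n\ge2$, and $T\le d\,f+c$ by Theorem 1 with $M=1$.

## 6 Related Work

The recurrence class, both algorithms, Table 1, the soundness statements and the bivariate reduction are due to Chatterjee, Fu and Murhekar [1]. Theirs is the only earlier proof of Theorem 2 that we know. The short passage from Proposition 1 to Theorem 2 follows their reasoning, which is the textbook substitution method [2]. The first part of Appendix C also follows their threshold argument. What we replace is the analysis behind the table.

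Lemma 1 and its proof by a geometric series occur in Robbins [4]. Its two rational bounds are Padé approximants of the logarithm; see Topsøe [7] for such bounds. The logarithmic choices of $F$ are the initial terms of the Euler–Maclaurin expansions behind Stirling's formula and the Glaisher–Kinkelin formula [3]. This explains where they come from, but the proof does not use the expansions.

Roura's master theorems [5] give asymptotic solutions for broad classes of divide-and-conquer and full-history recurrences. They do not concern the particular inequalities on which these algorithms rely. Sun, Fu, Chatterjee and Goharshady [6] later used templates and integral estimates for the different problem of tail bounds.

## 7 Conclusion

The soundness of *UniDec* follows from elementary bounds on the logarithm, telescoping and convexity. The treatment of the sums applies to any $f$ for which a convex $F$ with $f(j)\le F(j+1)-F(j)$ is available. Finding such functions automatically would be a natural way to enlarge the set of templates.

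## References

1. Chatterjee, K., Fu, H., Murhekar, A.: Automated recurrence analysis for almost-linear expected-runtime bounds. In: CAV 2017. LNCS, vol. 10426, pp. 118–139. Numbering refers to arXiv:1705.00314.
2. Cormen, T.H., Leiserson, C.E., Rivest, R.L., Stein, C.: Introduction to Algorithms, 3rd edn. MIT Press (2009).
3. Glaisher, J.W.L.: On the product $1^1\cdot2^2\cdot3^3\cdots n^n$. Messenger Math. 7, 43–47 (1878).
4. Robbins, H.: A remark on Stirling's formula. Amer. Math. Monthly 62(1), 26–29 (1955).
5. Roura, S.: Improved master theorems for divide-and-conquer recurrences. J. ACM 48(2), 170–205 (2001).
6. Sun, Y., Fu, H., Chatterjee, K., Goharshady, A.K.: Automated tail bound analysis for probabilistic recurrence relations. In: CAV 2023. arXiv:2305.15104.
7. Topsøe, F.: Some bounds for the logarithmic function. In: Inequality Theory and Applications, vol. 4, pp. 137–151. Nova Science (2007).

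## Appendix A. Details for Over-approximations

**Proof of Lemma 1.** Put $t=1/(2j+1)$. Since $2k+1\le3^k$ for all integers $k\ge0$,

$$\ln\Big(1+\frac1j\Big)=\ln\frac{1+t}{1-t}=2\sum_{k\ge0}\frac{t^{2k+1}}{2k+1}\ \ge\ \frac{2t}{1-t^2/3}=\frac{j+\frac12}{j^2+j+\frac16}.$$

The second inequality holds because $j^2+j+\frac16\le(j+\frac12)^2$. ∎

**Proof of Lemma 2.** For $f=\ln x,\ x,\ x\ln x$, respectively, $F''(x)$ equals

$$\frac1x+\frac1{2x^2},\qquad 1,\qquad \ln x+1-\frac1{2x}-\frac1{12x^2}.$$

Each is positive for $x\ge1$. Write $\ln(j+1)=\ln j+\lambda$, where $\lambda=\ln(1+1/j)$. Then $F(j+1)-F(j)-f(j)$ equals, respectively,

$$\big(j+\tfrac12\big)\lambda-1,\qquad 0,\qquad \tfrac12\Big[\big(j^2+j+\tfrac16\big)\lambda-\big(j+\tfrac12\big)\Big].$$

Each is non-negative by Lemma 1. ∎

**Proof of Proposition 1.** *Rows 1–3.* Here $E_if(n)=f(m)$ for an integer $m\ge1$ that is at most $n-1$, $\frac n2$ or $\frac{n+1}2$, respectively. This gives the entries for $f=n$. Taking logarithms and using $\ln(n\pm1)\le\ln n\pm\frac1n$ gives those for $f=\ln n$. Since $m$ and $\ln m$ are non-negative, multiplying the two bounds gives those for $f=n\ln n$.

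*Rows 4–5.* Lemma 2 gives $\sum_{j=m}^{n-1}f(j)\le F(n)-F(m)$ for $1\le m<n$. By convexity, $F(\lfloor n/2\rfloor)+F(\lceil n/2\rceil)\ge2F(n/2)$. Therefore

$$E_4f(n)\le V_4(n):=\frac{F(n)-F(1)}n,\qquad E_5f(n)\le V_5(n):=\frac{2\,\big(F(n)-F(n/2)\big)}n.$$

Substituting the definition of $F$ gives the exact expressions in Table 2.

*Table 2. The functions $V_4$ and $V_5$.*

| $f$ | $V_4$ | $V_5$ |
|---|---|---|
| $\ln n$ | $\ln n-1-\frac{\ln n}{2n}+\frac1n$ | $\ln n-1+\ln2-\frac{\ln2}n$ |
| $n$ | $\frac{n-1}2$ | $\frac{3n}4-\frac12$ |
| $n\ln n$ | $\frac{n\ln n}2-\frac n4-\frac{\ln n}2+\frac{\ln n}{12n}+\frac1{4n}$ | $\frac{3n\ln n}4-\big(\frac38-\frac{\ln2}4\big)n-\frac{\ln n}2-\frac{\ln2}2+\frac{\ln2}{6n}$ |

Comparing term by term with Table 1 shows that $V_i\le U_i$. For the last entry, $0.69<\ln2<0.6932$ gives $\frac38-\frac{\ln2}4>0.2017$, $\frac{\ln2}2>0.2698$ and $\frac{\ln2}6<1.6369$. ∎

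## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The claim holds for $n\le M$. Let $n>M$ and suppose that $T\le h$ below $n$. The weights in each $E_i$ are non-negative, so $E_iT(n)\le E_ih(n)$. Now (1) and (3) give $T(n)\le h(n)$. ∎

**Proof of Theorem 2.** Let $h=d\,f+c$ with $d>0$, and let $n\ge2$. The weights in $E_i$ total at most $1$, so Proposition 1 gives $E_ih(n)\le d\,U_i(n)+c$. By (4) and $w(n)>0$,

$$d\,p(n)\ge q(n)\quad\Longrightarrow\quad\text{inequality (3) holds at }n.\tag{5}$$

Suppose the answer is "yes". Then $p$ is eventually positive and $q/p$ has a finite limit. So there are $M\in\mathbb N$ and $d_0>0$ such that $p(n)>0$ and $q(n)\le d_0\,p(n)$ for all $n>M$. Choose $d\ge d_0$ with $d\ge(T(n)-c)/f(n)$ for $2\le n\le M$. Since also $T(1)=c\le h(1)$, we have $T\le h$ up to $M$. Beyond $M$, inequality (3) holds by (5). Thus $h$ is a guess-and-check function.

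For the running time, one traversal of the input expression computes the ten coefficients in (1), with constant work at each node. Forming $p$ and $q$ from the fixed table and comparing their leading terms takes a bounded number of further operations. ∎

## Appendix C. Proof of Theorem 3

This appendix is not needed for Theorem 2. Step 3 and $T(1)=c$ give $T(n)\le d\,f(n)+c$ for $n\le M:=N-1$. By (5), it remains to prove $d\,p(n)\ge q(n)$ for all $n\ge N$.

*The general case.* For $n\ge2$ we have $p\ge(1-x)\bar p$ and $q\le(r+y)\bar p$. Hence, wherever $x,y\le\epsilon$,

$$d\,p\ \ge\ d(1-\epsilon)\bar p\ \ge\ (r+\epsilon)\bar p\ \ge\ q.$$

Each summand of $x$ and $y$ is a non-negative multiple of $1/\ln n$ or of $n^{-k}(\ln n)^s$, with $k\ge1$ and $s\in\{-1,0,1\}$. All these functions decrease on $[2,\infty)$ except $(\ln n)/n$. That function decreases on $[3,\infty)$ and has equal values at $2$ and $4$. So $x(n),y(n)<\epsilon$ for every $n\ge N$, except possibly when $N=2$, $n=3$ and $\bar p$ has no logarithm.

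*The boundary case.* Assume that $N=2$ and that $\bar p$ has no logarithm. We know that $d\,P(2)\ge Q(2)>0$, and must treat $n=3$.

Let $\alpha$ and $\beta$ be the coefficients of $(\ln n)/n$ in $p/\bar p$ and $q/\bar p$. No larger logarithmic term occurs in these ratios, so $\alpha$ and $\beta$ can also be read from $P/\bar P$ and $Q/\bar P$, where $\bar P=\bar p/n^{\deg w}$. Put $\rho=a_1+\frac12(a_2+a_3+a_4)+\frac34a_5$. Table 1 leaves three possibilities.

- If $f=\ln n$, the coefficient $1-A$ of $\ln n$ in $P$ must vanish. So $P=f-U_i$ for a single $i$, and $P$ is bounded. The choice $i=5$ gives $P(2)<0$, which is impossible. The other choices give $\alpha\ge0$.
- If $f=n$, then $P=(1-\rho)n+\mathcal O(1)$ has no logarithm, so $\alpha=0$.
- If $f=n\ln n$, then $\rho=1$. Also $a_1=0$, since otherwise $P=\ln n+1-\frac1n$ has a logarithmic leading term. Thus $P=\kappa n+\frac12(a_4+a_5-a_3)\ln n+\mathcal O(1)$, where $\kappa=\frac{\ln2}2(a_2+a_3)+\frac14a_4+0.2017a_5\in(0,1]$.

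In all cases $P=\mathcal O(n)$, and the coefficient of $n$ in $P$ is at most $1$. Since $Q=\mathcal O(P)$, the only logarithmic term that $Q$ can contain is $b\ln n$ with $b\ge1$. It follows that $\beta=0$ or $\beta\ge1$. It also follows that $Q(3)\le1.6\,Q(2)$, because $\ln3/\ln2<1.6$.

Suppose first that $\alpha<0$. Then $f=n\ln n$ and $a_3>a_4+a_5$. As $\rho=1$ and non-zero coefficients are at least $1$, we get $a_4=a_5=0$ and $a_3\ge1$. Hence

$$P(n)=n\ln2-\frac{a_3}2\Big(\ln n+1-\ln2+\frac1n\Big),$$

and $P(3)-1.6\,P(2)\ge0.33\,a_3-0.14>0$. Therefore $d\,P(3)\ge1.6\,d\,P(2)\ge1.6\,Q(2)\ge Q(3)$.

Suppose now that $\alpha\ge0$. Every summand of $x$ and $y$ other than the $(\ln n)/n$ term has, at $3$, at most $\frac34$ of its value at $2$. Dropping the non-negative term $\alpha(\ln n)/n$ from $p/\bar p$ gives

$$p(3)\ge\big(1-\tfrac34\epsilon\big)\,\bar p(3).$$

If $\beta=0$, then $q(3)\le(r+\epsilon)\bar p(3)\le d\,p(3)$. If $\beta\ge1$, then $\epsilon>y(2)\ge\frac{\ln2}2>\frac13$, so $1-\frac34\epsilon\ge\frac98(1-\epsilon)$. Moreover $y(3)\le\frac98\,y(2)$, because $\frac{\ln3}3\le\frac98\cdot\frac{\ln2}2$. Hence

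$$d\,p(3)\ \ge\ \tfrac98(r+\epsilon)\,\bar p(3)\ \ge\ q(3).$$

This completes the proof. ∎
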